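# Bad Valleys in Radial Basis Function Networks: A Three-Quarters Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini, Frasconi and Gori proved that the cost of a radial basis function (RBF) network has no local minima when the patterns are separable by a hypersphere. We ask when this can be strengthened to the absence of bad valleys, that is, of components of a sublevel set on which the cost is bounded away from zero. We keep their model: Gaussian units with trainable centers and widths, a sigmoidal output, and quadratic cost with targets 0 and 1. For $T$ distinct patterns with arbitrary binary labels, more than $(3T+2)/4$ hidden units exclude bad valleys. Conversely, for every number of units up to $3T/4-35\sqrt T$, there are $T$ distinct patterns in dimension at most $\sqrt T$ that are separable by a hypersphere and have a bad valley. With unrestricted dimension, the worst-case threshold is therefore $(3/4+o(1))T$, with or without separability.**

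***Keywords*— Bad valleys, Delaunay graphs, local minima, pattern recognition, radial basis functions.**

## I. Introduction

Guarantees on the shape of a network's cost usually come from simple data or from a large hidden layer. Gori and Tesi [5] took the first route for linearly separable patterns. Bianchini, Frasconi and Gori [2] extended it to RBF networks, proving that separability by hyperspheres excludes local minima for any number of hidden units. The attraction of this result is that the network need not grow with the learning set.

Local minima are not the only obstacle to descent, since a minimum may recede to infinity [12]. Indeed, [2] warns of plateaux caused by saturation. A *bad valley* [10,14] is a stronger obstacle than a plateau, because no continuous path leaves it without raising the cost. It is natural to ask whether the hypothesis of [2] also removes bad valleys, perhaps with a few additional units.

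The second route goes back to Poston *et al.* [11] and Yu [15], who use one hidden unit per pattern. For ordinary units this does not remove every local minimum [4], but Venturi, Bandeira and Bruna [14] showed that it removes bad valleys for convex losses. Nguyen, Mukkamala and Hein [10] proved a related result for deep networks. With fewer units than patterns, Li, Ding and Sun [9] construct bad basins for suitably chosen activations and real targets, while Zhang *et al.* [18] obtain guarantees in part of the weight space. To our knowledge, no sharp threshold has been published for RBF classifiers.

We determine this threshold to first order. For arbitrary labels, it is essentially enough to provide one unit for each pattern of the smaller class and one for every two patterns of the larger class. This is at most about $3T/4$ units. We then construct environments that need almost this number, although they satisfy the hypothesis of [2] and one unit can classify them. In the worst case, separability by a hypersphere saves only $O(\sqrt T)$ units.

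As in the examples of [14], our valleys rely on the impossibility of changing the sign of an output weight. The sources of the other tools are given in the Appendix.

## II. Formulation of Learning in Radial Basis Functions

We use the model of [2] with one output.

*1) Network.* There are $d$ inputs and $n$ hidden units. The output is $S(f(x))$, where $S(u)=1/(1+e^{-u})$ and

$$f(x)=b+\sum_{i=1}^n v_i\exp\left(-\|x-c_i\|^2/\sigma_i^2\right).\tag{1}$$

All of $b,v_i\in\mathbb R$, $c_i\in\mathbb R^d$ and $\sigma_i>0$ are trainable. We call each summand a *unit*, and call it *null* if $v_i=0$. The hidden biases of [2] are absorbed into the $v_i$. This removes from the weight space a factor $\mathbb R^n$ on which the cost does not depend.

*2) Learning Environment.* There are $T$ distinct patterns $x_t\in\mathbb R^d$ with labels $y_t=\pm1$. Of these, $T_+$ are positive and $T_-$ are negative. The environment is *separable by a hypersphere* if some closed ball contains all positive patterns and no negative one.

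*3) Cost Index.* The quadratic cost with targets 1 and 0 is

$$E=\sum_{t=1}^T\ell\big(y_tf(x_t)\big),\qquad \ell(u)=\tfrac12(1+e^u)^{-2}.\tag{2}$$

Note that $-1<\ell'<0$, $\ell(+\infty)=0$ and $\ell(-\infty)=1/2$.

*4) Valleys.* Following [10], a *valley* is a connected component $V$ of a set $\{E<\alpha\}$. It is *bad* if $\inf_VE>0$. Valleys are open and path connected. A continuous descent started in a bad valley stays there. It never classifies all patterns correctly, since scaling up the output layer would then drive $E$ to zero.

## III. The Number of Units That Removes Bad Valleys

The first result makes no assumption on the geometry of the patterns.

**Theorem 1** For any environment of $T$ distinct patterns, in any dimension, the cost (2) has no bad valleys if

$$2n>T+\min(T_+,T_-)+1.\tag{3}$$

In particular, $n>(3T+2)/4$ suffices.

*Proof:* see the Appendix. □

The second result shows how little separability can improve this bound.

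**Theorem 2** Let $1\le n\le 3T/4-35\sqrt T$. There is an environment of $T$ distinct patterns in dimension at most $\sqrt T$, separable by a hypersphere, for which the cost with $n$ units has a bad valley. These properties persist under all sufficiently small perturbations of the patterns.

*Proof:* see the Appendix. □

A number of units proportional to $T$ remains necessary in the plane, and also when the margin is arbitrarily large.

**Theorem 3** Let $m\ge3$ and $1\le n<m$.

1. There are $2m$ patterns in $\mathbb R^2$, separable by a circle, for which one sublevel set of the cost with $n$ units has at least $\binom mn$ bad valleys, no two related by a permutation of the units. In each of them,
$$E\ge \frac{m(m-n)}{2(2m-n)}.$$
2. For every $L>1$, there are $3m$ patterns in $\mathbb R^3$, the positive ones of norm at most 1 and the negative ones of norm at least $L$, for which the cost with $n$ units has a bad valley.

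*Proof:* see the Appendix. □

We add some remarks on these results.

*1) Signs of the output weights:* Suppose that $q(x)=\varrho^2-\|x-c\|^2$ has the sign of the label at every pattern, and that some $v_i>0$. Multiply unit $i$ by $e^{sq}$ and replace $b$ by $b-\epsilon s$. For small $\epsilon>0$, every $y_tf(x_t)$ increases to infinity with $s$. Since valleys are open, all output weights in a bad valley of a separable environment are therefore negative. Such a valley contains no local minimum, by [2].

*2) Unbalanced classes:* Before padding, the construction for Theorem 2 has
$$n=a^2+k,\qquad T_+=2a^2+42a+1,\qquad T_-=k+40a,$$
where $a\ge2$ and $0\le k\le 2a^2-5$ are arbitrary. Thus (3) is sharp up to $O(\sqrt T)$ for every proportion of negative patterns up to one half.

*3) Several classes:* In the architecture of [2], each output has its own hidden sub-layer. The cost is then a sum of independent costs of the form (2). It has no bad valleys if every sub-layer satisfies (3).

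*4) Placement of the centers:* For any $n$ negative patterns in Theorem 3.1, one of the valleys contains networks with narrow units centered on exactly those patterns. Placing the centers on the data is therefore not a safeguard by itself.

*5) Scope:* Theorem 1 concerns the existence of paths, and does not assert that gradient descent finds them. Theorems 2 and 3 concern the worst case. We give no useful lower bound on the height of the barriers or on the probability of meeting them from random weights.

## IV. Conclusions

Separability by a hypersphere removes local minima with a single hidden unit, but it leaves the worst-case threshold for bad valleys at $(3/4+o(1))T$. The matching examples use a growing dimension. In each fixed dimension $d\ge2$, our results place the threshold between $T/2-O(1)$ and $3T/4+O(1)$, and its exact value remains open.

## Appendix

Lemmas 1 and 2 lead to Theorem 1. The first uses the heat equation satisfied by Gaussians, a familiar tool in scale-space theory [16]. The second is due to Dillencourt [3] in the plane. Our proof of it uses the angle argument of Steinitz [13], which Grünbaum and Jucovič [6] carried to higher dimensions.

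Lemmas 3–5 give the examples. Condition (iii) of Lemma 3 adapts the hiding sets of [7]. Lemma 5 uses a two-index storage scheme, similar in spirit to [17], and a classical moment argument [8].

**Lemma 1** Let $R\subset\mathbb R^d$ be finite and nonempty, let $\eta>0$, and consider $m>|R|/2$ units. There is a path of their weights along which their sum stays within $\eta$ of its initial value at every point of $R$. At its end, one unit is centered at some $x\in R$ and has absolute value less than $\eta$ on $R\setminus\{x\}$.

*Proof:* A null unit can be moved to any center, so we are done whenever we reach one. Assume there is none initially. Write unit $i$ as $\varepsilon_i\mu_i k(x-c_i,\tau_i)$, with fixed sign $\varepsilon_i$, with $\mu_i,\tau_i>0$, and with

$$k(x,\tau)=(4\pi\tau)^{-d/2}e^{-\|x\|^2/(4\tau)},\qquad \partial_\tau k=\Delta k.$$

Let $F$ be the vector of values of the sum on $R$, and let $F^0$ be its initial value. Put

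$$\Psi=\|F-F^0\|^2+\lambda\sum_i\mu_i(1+\tau_i),$$

with $\lambda>0$ so small that initially $\Psi<\eta^2/4$. Let $\mathcal C$ be the component of $\{\Psi<\eta^2/4\}$ containing the initial point. Every point of $\mathcal C$ can be reached while keeping $\|F-F^0\|<\eta/2$. Take a minimizing sequence for $\Psi$ in $\mathcal C$. Along it, the $\mu_i$ are bounded.

If some unit tends to zero on $R$ along a subsequence, stop at a late term and shrink that unit's output weight to zero. Otherwise, pass to a subsequence along which each unit is bounded away from zero at some fixed point of $R$.

Suppose next that some $\tau_i\to0$ along a subsequence, and let $x$ be the point fixed for that unit. Then $c_i\to x$, and the unit's value at $x$ is $O(\tau_i^{-d/2})$. At a late term, move $c_i$ straight to $x$ while holding that value fixed. Throughout this move, the values on $R\setminus\{x\}$ are $O(\tau_i^{-d/2}e^{-c/\tau_i})$ for a constant $c>0$. This proves the lemma in this case.

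In the remaining case the $\tau_i$ are bounded away from zero. It follows in turn that the $\mu_i$ are bounded away from zero, the $\tau_i$ are bounded, and the $c_i$ are bounded. Hence $\Psi$ attains its minimum on the open set $\mathcal C$. With $F$ taken at this minimum, define

$$\Phi_i(c,\tau)=2\varepsilon_i\sum_{x\in R}(F_x-F^0_x)\,k(x-c,\tau)+\lambda(1+\tau).$$

Stationarity gives $\nabla_c\Phi_i=0$ and $\partial_\tau\Phi_i=0$ at $(c_i,\tau_i)$. By the heat equation, $\Delta_c\Phi_i=-\lambda$ there. Choose $\xi_i$ with $\xi_i^\top(\nabla_c^2\Phi_i)\xi_i<0$.

Since $2m>|R|$, some nonzero variation with $\dot\mu_i\in\mathbb R$, $\dot c_i=s_i\xi_i$ and $\dot\tau_i=0$ has $\dot F=0$. The second derivative of $\Psi$ in that direction is

$$\sum_i\mu_is_i^2\,\xi_i^\top(\nabla_c^2\Phi_i)\xi_i.$$

It cannot be negative, so all $s_i$ vanish. The units are therefore linearly dependent on $R$. Move their output weights along this dependence, which leaves $F$ unchanged, until one unit is null. □

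For distinct points $s,t$ of a finite set $X\subset\mathbb R^d$, let $Z_{st}$ consist of the points equidistant from $s$ and $t$ and strictly farther from the rest of $X$. The *Delaunay graph* of $X$ joins $s$ and $t$ when $Z_{st}\ne\emptyset$.

**Lemma 2** The Delaunay graph has a matching that misses at most one vertex.

*Proof:* Let $u$ be a uniformly random unit vector, and let $p(s,t)$ be the probability that the ray from $s$ in direction $u$ meets $Z_{st}$. Reflection in the bisector of $s$ and $t$ shows that $p(s,t)=p(t,s)$.

The ray meets this bisector when $2u\cdot(t-s)/\|t-s\|^2$ is positive, at a distance equal to the reciprocal of that number. Almost surely these numbers are nonzero and distinct for different $t$. The ray then meets $Z_{st}$ exactly when the bisector of $s$ and $t$ is the first one it crosses, and in that case $u\cdot t>u\cdot s$. Hence $\sum_tp(s,t)\le1$. The ray crosses some bisector unless $s$ maximizes $u\cdot x$ on $X$.

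Delete a vertex set $Y$, leaving $j$ components. In each component take the point maximizing $u\cdot x$. For all but at most one of these points $s$, the ray meets some $Z_{st}$, and necessarily $t\in Y$. Taking expectations,

$$j-1\le\sum_{s\notin Y,\ t\in Y}p(s,t)\le|Y|.$$

By the Tutte–Berge formula [1], the number of vertices missed by a maximum matching is the maximum over $Y$ of the number of odd components minus $|Y|$. This is at most one. □

**Theorem 1: Proof.**

Let $V$ be a bad valley at level $\alpha$. We show that (3) fails. Fix $\delta>0$ smaller than every distance between patterns. A non-null unit has the form $\pm e^q$, where $q$ lies in the convex cone of functions $\beta+\theta\cdot x-\gamma\|x\|^2$ with $\gamma>0$.

A *table* selects some units and assigns each of them a sign $\varepsilon_i$ and a *block* $\mathcal B_i$ of at most two patterns with label $\varepsilon_i$. The blocks are disjoint, and $R$ denotes the set of patterns in no block. For $M>0$, let $K_M$ be the set of choices $\varepsilon_ie^{q_i}$ of the selected units such that

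$$\begin{aligned}
q_j(x_t)&\le-M &&\text{if } t\in R,\ \varepsilon_j\ne y_t,\\
q_i(x_t)&\ge M &&\text{if } t\in\mathcal B_i,\\
q_i(x_t)&\ge q_j(x_t)+M &&\text{if } t\in\mathcal B_i,\ \varepsilon_j\neq y_t.
\end{aligned}\tag{4}$$

We require $K_1\ne\emptyset$. In the coordinates $q$, the sets $K_M=MK_1$ are convex and decrease with $M$.

The other units are called *free*. Let $w$ consist of their weights and the bias. Let $f_w$ be the activation of this smaller network, and let $E_R(w)$ be its cost on $R$. For $q\in K_M$ and $e^M\ge n$, (4) gives

$$y_tf(x_t)\ge\begin{cases}y_tf_w(x_t)-ne^{-M},&t\in R,\\ e^M-n-|f_w(x_t)|,&t\notin R.\end{cases}$$

Thus

$$E\le E_R(w)+o(1)\quad\text{on }\{w\}\times K_M\text{ as }M\to\infty,\tag{5}$$

uniformly over any set of $w$ for which $f_w$ is bounded on the patterns outside $R$.

A *state* is a table together with a $w$ such that $E_R(w)<\alpha$ and $\{w\}\times K_M\subset V$ for all large $M$. By (5) and convexity, it is enough that this set meet $V$ for arbitrarily large $M$. Consequently, two operations take states to states:

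- **(A)** moving $w$ along a path on which $E_R<\alpha$;
- **(B)** changing the blocks, with the same selected units and signs, provided that no pattern enters $R$ and the old and new sets $K_1$ intersect.

The empty table with any $w\in V$ is a state. Call a state *extremal* if it minimizes $|R|$. Since $V$ is bad, (5) shows that $R\ne\emptyset$.

*Step 1: an extremal state has at most $|R|/2$ free units, no null free unit, and no empty block.*

Suppose one of the first two assertions fails. Choose $\eta>0$ with $E_R(w)+4T\eta<\alpha$. By Lemma 1, or by moving the null unit, operation (A) gives a state with $E_R<\alpha-3T\eta$ in which a free unit $g$ is centered at some $x_t$, $t\in R$, and $|g|<\eta$ on $R\setminus\{t\}$.

If its output weight $v$ satisfies $y_tv\le0$, move $v$ monotonically to $y_t\eta/2$. Then multiply $g$ by $\exp(s(\delta^2-\|x-x_t\|^2))$, with $s$ increasing from zero. During both moves $y_tf_w(x_t)$ increases, $|g|<\eta$ on $R\setminus\{t\}$, and $g$ stays bounded on the patterns outside $R$. Hence $E_R<\alpha-T\eta$ throughout. By the uniformity in (5), for all large $M$ the whole path times $K_M$ lies in $V$.

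Add $g$ to the table with block $\{t\}$. For fixed $M$ and $q\in K_M$, the enlarged system (4) holds once $s$ is large. The remaining free units have cost less than $\alpha$ on $R\setminus\{t\}$. We have obtained a state with smaller $R$, a contradiction.

If $\mathcal B_j$ is empty, subtracting any positive constant from $q_j$ preserves (4), so we can send $v_j$ to zero. For large $M$, the limit has cost below $\alpha$ by (5), applied to the table without $j$. It therefore lies in $V$. Moving the null unit to a fixed center and width gives an extremal state with a null free unit, which was just excluded.

*Step 2: an extremal state has at most $\min(T_+,T_-)+1$ blocks of size one.*

Call the patterns in these blocks *singles*. Suppose $k_+$ are positive and $k_-$ are negative. Let $X$ consist of all patterns except the negative singles, and fix a matching of $X$ from Lemma 2.

Suppose a positive single $s$, with block $\mathcal B_i$, is matched to a positive pattern $t$. Transfer $t$ to $\mathcal B_i$. We check that this is an operation (B).

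By the definition of the Delaunay graph, some $p(x)=\rho^2-\|x-c\|^2$ is positive at $x_s,x_t$ and negative on the rest of $X$. Starting from any $q\in K_1$, replace $q_i$ by $\Lambda p$. For each negative single $u$, replace the exponent of its unit by $\Lambda'(\delta^2-\|x-x_u\|^2)$. Take first $\Lambda$ and then $\Lambda'$ large.

The exponent $q_i$ is now large at $x_s,x_t$ and at most $-1$ at all negative patterns of $X$. The exponent for each negative single dominates at its own pattern and is at most $-1$ at all others. Thus both the old and the new systems (4) hold with $M=1$, as required.

By extremality, $t$ was not in $R$. By Step 1, it was not a single. It therefore belonged to a block $\{t,t'\}$, and $t'$ has now become a single. The operation preserves $R$, $X$, $k_+$ and $k_-$, and increases the number of blocks that are edges of the matching.

After finitely many such operations, every positive single is unmatched or matched to a negative pattern of $X$. Hence $k_+\le1+T_--k_-$. Exchanging the roles of the labels gives $k_++k_-\le T_++1$ as well.

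*Step 3: counting.* Suppose an extremal state has $m$ free units, $j$ blocks of size two and $k$ singles. Then

$$2n=2m+2j+2k\le|R|+2j+2k=T+k\le T+\min(T_+,T_-)+1.\qquad\square$$

For the examples we use *exponential networks*, with activation

$$f(x)=b-\sum_i\exp(\beta_i+\theta_i\cdot x)$$

and cost $\hat E$ defined as in (2). A *basin* is a nonempty bounded open set $U_0$ of their weights such that

$$\min_{\partial U_0}\hat E>\min_{\overline{U_0}}\hat E.$$

A basin survives any sufficiently small uniform change of the cost on $\overline{U_0}$, and also the addition of a constant.

**Lemma 3** Consider an environment separable by a hypersphere. Let $P\neq\emptyset$ be its positive patterns, and let $N_0,\ldots,N_k$ partition its negative patterns. Assume that:

- (i) on $P\cup N_0$, the exponential network with $r\ge0$ units has a basin $U_0$, with minimum cost $e_0$;
- (ii) $\operatorname{conv}N_j\cap\operatorname{conv}P=\emptyset$ for $j\ge1$;
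- (iii) for each $j\ge1$ and each negative pattern $z\notin N_j$, the open segment from some $s\in N_j$ to $z$ meets $\operatorname{conv}P$.

Then the RBF network with $r+k$ units has a bad valley on which $E\ge e_0>0$.

*Proof:* Add exponential units $\phi_1,\ldots,\phi_k$, and put $G_j=\max_P\phi_j$. For $M\ge1$, let $U$ be the open set of weights defined by

$$w\in U_0,\qquad G_j<1,\qquad \phi_j>M\text{ on }N_j\quad(1\le j\le k).$$

Since $\log\phi_j$ is affine, (iii) gives $\phi_j(s)^\lambda\phi_j(z)^{1-\lambda}\le G_j$ for some $0<\lambda<1$. There is therefore a constant $\gamma>0$ such that, on $\overline U$,

$$\phi_j(z)\le G_jM^{-\gamma}\quad\text{for all negative }z\notin N_j.\tag{6}$$

On $\overline U$, the activations on $P\cup N_0$ are thus bounded independently of $M$. By the mean value theorem, the new units change the cost on $P\cup N_0$ by at least $(c_1-c_2M^{-\gamma})\sum_jG_j$, where $c_1,c_2>0$ do not depend on $M$. Fix $M$ so that the coefficient is positive. Then $\hat E\ge e_0$ on $\overline U$.

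At a point of $\partial U$, either $w\in\partial U_0$, or some $G_j=1$, or $\phi_j(s)=M$ for some $s\in N_j$. In the last case $f(s)$ is bounded below, by (6), so the cost of $s$ is bounded away from zero. In all three cases $\hat E\ge\alpha$ for a constant $\alpha>e_0$.

By (ii), we can take $\log\phi_j$ to be a large multiple of an affine function that is positive on $N_j$ and negative on $P$. This shows that $\inf_U\hat E=e_0$.

We now return to Gaussians. Translate the separating ball to $\|x\|\le\varrho$. For an RBF network with all $v_i<0$, multiply unit $i$ by

$$\exp\big((\|x\|^2-\varrho^2)/\sigma_i^2\big).$$

This defines a continuous map $\Pi$ to exponential networks. It does not decrease any $y_tf(x_t)$, so $\hat E\circ\Pi\le E$. Reversing the multiplication with large $\sigma_i$ shows that every exponential network has preimages whose costs tend to its own. Hence some RBF network has $E<\alpha$ and image in $U$.

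Let $V$ be the valley at level $\alpha$ of any such network. Let $V'$ be the subset of $V$ where all $v_i<0$ and the image lies in $U$. It is nonempty and open. On $U$, every exponential unit is bounded away from zero at some fixed pattern, so no $v_i$ vanishes at a limit point of $V'$ in $V$. The image of such a limit point cannot lie on $\partial U$, because its cost is below $\alpha$. Thus $V'$ is also closed in $V$. Therefore $V'=V$, and $E\ge e_0$ on $V$. □

**Theorem 3: Proof.**

Let $P$ be the vertices of a regular $m$-gon on the unit circle, and let $s_1,\ldots,s_m$ be the midpoints of the arcs between consecutive vertices. The line through $s_j$ and $s_k$ has vertices on both sides, so it meets the interior of the polygon. The reflection exchanging $s_j$ and $s_k$ preserves the polygon. By convexity, for all sufficiently small $\delta\ge0$,

$$(1+\delta)(s_j+s_k)/2\in\operatorname{int}\operatorname{conv}P\qquad(j\ne k).\tag{7}$$

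For part 1, take the negative patterns $(1+\delta)s_j$ with $\delta>0$. Choose any $n$ of them as the one-point sets $N_1,\ldots,N_n$, and put the rest in $N_0$. With $r=0$, the cost on $P\cup N_0$ is

$$\tfrac12\big[m(1-S(b))^2+(m-n)S(b)^2\big].$$

It has a unique minimum, of value $e_0=m(m-n)/(2(2m-n))$, and hence a basin. Lemma 3 applies, and one level $\alpha>e_0$ serves for all the finitely many choices.

Throughout each resulting valley, (6) shows that the chosen patterns are exactly the negative patterns at which some unit of the image under $\Pi$ exceeds 1 in absolute value. Different choices therefore give different valleys, even up to permutation.

The starting network in the proof of Lemma 3 may be taken to have the optimal $b$, centers on the chosen patterns, large negative $v_i$, and sufficiently small widths. This justifies Remark 4.

For part 2, take the positive patterns $P\times\{0\}$ and the negative patterns $(s_j,\pm L)$. Let $N_j=\{(s_j,L),(s_j,-L)\}$ for $1\le j\le n$, and put the rest in $N_0$. Condition (i) holds as before, and (ii) holds because $s_j$ is outside the polygon. For (iii), join $(s_k,\pm L)$ to $(s_j,\mp L)$ and use (7) with $\delta=0$. □

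To pass from $T/2$ to $3T/4$, we trap one further unit for every two vertices of the polygon, using only $O(\sqrt T)$ further patterns.

Fix $a\ge2$ and put $r=a^2$. Let $P_0$ be the vertices of a regular $2r$-gon on the unit circle, with arc midpoints $s_1,\ldots,s_{2r}$. For $x\in\mathbb R^2$ and $\omega_i\in\mathbb R^3$, write

$$z(x)=(1,x),\qquad g_i(x)=e^{\omega_i\cdot z(x)},\qquad G=\sum_{i=1}^rg_i.$$

**Lemma 4** There are real coefficients $C_{ik}$ such that

$$\Gamma(\omega)=\frac12\sum_{p\in P_0}e^{2G(p)}+\sum_{i=1}^r\sum_{k=1}^5C_{ik}\,g_i(s_k)$$

has a strict local minimum at some point $\omega^*$.

*Proof:* Split $P_0$ into $r$ pairs of adjacent vertices. Let $u_i$ be the unit vector bisecting pair $i$, let $u_i^\perp$ be a perpendicular unit vector, and put $\varphi=\pi/(2r)$. Define $\omega^*$ by

$$g_i(x)=\exp\big(\rho(u_i\cdot x-\cos\varphi)\big).$$

This function equals 1 on pair $i$ and tends to zero on the other vertices as $\rho\to\infty$. At $\omega^*$, set

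$$H_i=\sum_{p\in P_0}e^{2G(p)}g_i(p)z(p)z(p)^\top+\sum_{k=1}^5C_{ik}g_i(s_k)z(s_k)z(s_k)^\top.$$

The gradient of $\Gamma$ in $\omega_i$ is the first column of $H_i$. Its second derivative in a direction $\dot\omega$ is

$$2\sum_{p\in P_0}e^{2G(p)}\Big(\sum_ig_i(p)\,z(p)\cdot\dot\omega_i\Big)^2+\sum_i\dot\omega_i^\top H_i\dot\omega_i.\tag{8}$$

For $\|x\|=1$, the matrix $z(x)z(x)^\top$ lies in the five-dimensional space of symmetric matrices whose first diagonal entry is the sum of the other two. The matrices at $s_1,\ldots,s_5$ form a basis of this space, because a product of two affine functions can vanish at any four of these points without vanishing at the fifth. For each $\rho$ we can therefore choose the $C_{ik}$ so that

$$H_i=\sin^2\!\varphi\begin{pmatrix}0&0\\0&u_iu_i^\top-u_i^\perp(u_i^\perp)^\top\end{pmatrix}.$$

The gradient then vanishes. Write $\dot\omega_i=(\beta_i,\ \xi_iu_i+\chi_iu_i^\perp)$. As $\rho\to\infty$, the form (8) tends to

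$$\sum_i\Big[4e^2(\beta_i+\xi_i\cos\varphi)^2+\xi_i^2\sin^2\varphi+(4e^2-1)\chi_i^2\sin^2\varphi\Big].$$

This form is positive definite, so any sufficiently large $\rho$ proves the lemma. □

Put $D=2a$ and consider inputs $(x,\zeta)\in\mathbb R^2\times\mathbb R^D$. An exponential network with $r$ units now has the form

$$f=b-F,\qquad F(x,\zeta)=\sum_{i=1}^rg_i(x)e^{h_i\cdot\zeta}.$$

Let $\mathbf e_1,\ldots,\mathbf e_D$ be the standard basis, and let $\mathbf 1$ be its sum. Index the units by pairs $i=(j,j')$ with $1\le j,j'\le a$, and put $h_i^*=\mathbf e_j+\mathbf e_{a+j'}$. In the next lemma only, patterns may coincide, even with opposite labels.

**Lemma 5** One can add $40a$ positive and $40a$ negative patterns to the positive patterns $P_0\times\{0\}$ so that the exponential network with $r$ units has a basin. The planar part of every added pattern is one of $s_1,\ldots,s_5$. On the closure of the basin, $\|h_i-h_i^*\|_\infty\le1/(4D)$ for all $i$.

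*Proof:* Fix $C_{ik}$ and $\omega^*$ from Lemma 4. Choose $\delta_0>0$ such that $\Gamma(\omega)>\Gamma(\omega^*)$ for $0<\|\omega-\omega^*\|\le\delta_0$. For large $B$, put $\kappa=e^{-2B}$ and

$$U_0=\big\{\|\omega-\omega^*\|<\delta_0,\quad |b-B|<1/B,\quad\|h_i-h_i^*\|_\infty<1/B\text{ for all }i\big\}.$$

A star denotes evaluation at $(B,\omega^*,h^*)$. The *excess* of a cost is its value minus its starred value. All estimates below are for $B\to\infty$, with $a$ fixed, and are uniform on $\overline{U_0}$.

*Step 1: reproducing $\Gamma$.* Since $\ell(u)\sim\frac12e^{-2u}$ as $u\to\infty$, the cost of the polygon is

$$\kappa\Big(\frac12\sum_{p\in P_0}e^{2G(p)}+o(1)\Big).\tag{9}$$

For fixed $k$, view $(C_{ik})_i$ as an $a\times a$ matrix. It is a signed sum of $2a$ matrices $uv^\top$ with $u,v$ entrywise positive. To see this, expand its columns in a basis of positive vectors, and write each coefficient row as a difference of two positive rows.

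The entries of $uv^\top$ are the numbers $e^{h_i^*\cdot\zeta}$ for $\zeta=(\log u,\log v)$. Hence there are $10a$ points $X_\nu$ and signs $\varepsilon_\nu$, independent of $B$, such that

$$\sum_{i,k}C_{ik}g_i(s_k)=\sum_\nu\varepsilon_\nu F_\nu(\omega),\tag{10}$$

where $F_\nu(\omega)$ is the value of $F(X_\nu)$ when $h=h^*$.

Place one positive and one negative pattern at $X_\nu+(0,\frac12(\log\gamma_\nu)\mathbf 1)$, with $\gamma_\nu>0$ to be chosen. Their joint cost is

$$\psi(f)=(S(f)-\tfrac12)^2+\tfrac14.$$

This function is even, increases with $|f|$, and has $\psi''>0$ on some interval $[-f_0,f_0]$. Since $h_i^*\cdot\mathbf 1=2$, the starred activation is $f^*=B-\gamma_\nu F_\nu(\omega^*)$. By the intermediate value theorem, for large $B$ we can choose $\gamma_\nu$ so that

$$|f^*|<f_0,\qquad\gamma_\nu\psi'(f^*)=-\varepsilon_\nu\kappa.$$

Then $\gamma_\nu=\Theta(B)$ and $f^*\to0$. Since $(\log\gamma_\nu)/B\to0$, the activation at this location is $f=b-\gamma_\nu(F_\nu(\omega)+o(1))$. Therefore

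$$\psi(f)-\psi(f^*)\ge\psi'(f^*)(f-f^*)=\varepsilon_\nu\kappa\big(F_\nu(\omega)-F_\nu(\omega^*)+o(1)\big).$$

For $|f|\le f_0$ the inequality is convexity. For $|f|>f_0$ it holds because the left side is bounded below by a positive constant and the right side is $O(\kappa)$.

By (9) and (10), the total excess of the polygon and these $20a$ patterns is at least

$$\kappa\big(\Gamma(\omega)-\Gamma(\omega^*)+o(1)\big).\tag{11}$$

*Step 2: fixing $h$ and $b$.* For each $l\le D$, the starred activation along the line $(s_1,\tau\mathbf e_l)$ is $B-A_0-A_1e^\tau$, where $A_0,A_1>0$ depend on $l$ but not on $B$. For $j=1,\ldots,5$, choose $\tau_j$ so that $S(f^*)=j/6$. Place $j$ positive and $6-j$ negative patterns there. Their excess is

$$3\big(S(f)-j/6\big)^2\ge0.$$

Over all $l$, this adds $30a$ patterns of each label.

Call a quantity *negligible* if it is $O(e^{-cB})$ for some $c>0$. We claim that, if the total excess of these $60a$ patterns is at most $\kappa$, then $h-h^*$ and $b-B$ are negligible. Under this assumption, for each $l$ the five numbers

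$$d_j=f^*-f=(B-b-A_0)-A_1e^{\tau_j}+\sum_ig_i(s_1)e^{h_{il}\tau_j}\tag{12}$$

are negligible. The numbers $e^{\tau_j}$ are of order $B$ and differ by nonzero constants. Thus $\tau_j=\log B+O(1)$, and the distances between the $\tau_j$ are $\Theta(1/B)$.

For $0\le k\le4$, let $W_k(t)$ be $k!$ times the divided difference of $\tau\mapsto e^{(\tau-\tau_1)t}$ at $\tau_1,\ldots,\tau_{k+1}$. It is a combination of the functions $e^{(\tau_j-\tau_1)t}$ with coefficients $O(B^4)$. It tends to $t^k$, together with its first two derivatives, uniformly on bounded intervals.

Cubic Hermite interpolation at 0 and 1 is nonsingular. For large $B$, some combination of $W_0,\ldots,W_4$ with bounded coefficients therefore has double zeros at 0 and 1 and tends to $t^2(t-1)^2$ in the same sense. Multiplying it by $e^{\tau_1t}$ gives

$$W(t)=\sum_{j=1}^5\lambda_je^{\tau_jt},\qquad\lambda_j=O(B^4),\qquad W(0)=W(1)=0,$$

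with $W(t)\ge\frac14\operatorname{dist}(t,\{0,1\})^2$ whenever that distance is at most $1/B$. By (12),

$$\sum_j\lambda_jd_j=\sum_ig_i(s_1)W(h_{il}).$$

The left side is negligible, and the $g_i(s_1)$ are bounded away from zero. Hence every $h_{il}-h^*_{il}$ is negligible.

Now put $\delta_i=g_i(s_1)-g_i^*(s_1)$ and $\Sigma_l=\sum_ih_{il}^*\delta_i$. Up to a negligible error, (12) reads

$$d_j=B-b+\sum_i\delta_i+\Sigma_l(e^{\tau_j}-1).$$

Comparing two values of $j$ shows that $\Sigma_l$ is negligible, and then so is $B-b+\sum_i\delta_i$. Since $\sum_l\Sigma_l=2\sum_i\delta_i$, the claim follows.

*Step 3: the boundary.* On the part of $\partial U_0$ where $\|\omega-\omega^*\|=\delta_0$, the bound (11) is positive for large $B$, and the excess from Step 2 is nonnegative. On the rest of $\partial U_0$, either $b$ or a coordinate of $h$ differs from its starred value by $1/B$. There the excess from Step 2 exceeds $\kappa$, while (11) is at least $-o(\kappa)$. The total excess is therefore positive on the compact set $\partial U_0$. Fix a sufficiently large $B\ge4D$. □

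**Theorem 2: Proof.**

The hypothesis implies $\sqrt T>46$. If $n<\lfloor T/2\rfloor$, use the planar construction of Theorem 3 with $m=\lfloor T/2\rfloor$, adding a positive pattern at the origin when $T$ is odd. The hypotheses of Lemma 3 hold as before and survive small perturbations.

Otherwise, put $a=\lfloor(\sqrt T-21)/2\rfloor$. Then

$$4a^2+82a\le T,\qquad a^2\le n\le 3T/4-35\sqrt T\le3a^2-5.$$

Let $r=a^2$ and $k=n-r$, so that $0\le k\le2r-5$. Start with the environment and basin of Lemma 5, in dimension $2a+2\le\sqrt T$. We make four changes.

*First,* multiply the planar part of every negative pattern by $1+\delta$. Choose $\delta>0$ so small that the basin survives and (7) holds for $P_0$. These negative patterns form $N_0$. Introduce $k$ further negative patterns by setting

$$N_j=\{((1+\delta)s_{5+j},0)\},\qquad1\le j\le k.$$

*Second,* add positive patterns $(0,Lu)$ for the $D+1$ vectors

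$$u=\mathbf 1,\qquad u=3\mathbf e_l-\mathbf 1\quad(1\le l\le D).$$

There are now $2r+80a+k+D+1\le T$ patterns. Repeat the last one until there are exactly $T$.

For each $u$, some unit has $h_i^*\cdot u\ge1$, and hence $h_i\cdot u\ge1/2$ on the closure of the basin. As $L\to\infty$, the cost of each new positive pattern tends uniformly to $1/2$ there. The basin therefore survives for large $L$, which gives condition (i) of Lemma 3.

The vectors $u$ span $\mathbb R^D$ and satisfy

$$\sum_l(3\mathbf e_l-\mathbf 1)+(D-3)\mathbf 1=0,$$

so the origin is interior to their convex hull. Consequently, any fixed point whose planar part is interior to the polygon is, for large $L$, interior to the convex hull of all positive patterns. By (7), this applies to the midpoint between the pattern of any $N_j$, $j\geq1$, and any other negative pattern. This gives condition (iii).

*Third,* multiply all $\zeta$-coordinates by a small positive constant. A reciprocal change of the weights $h_i$ preserves the basin, and the midpoint conditions are unaffected. The positive patterns now have norm less than $1+\delta/2$, while the negative ones have norm at least $1+\delta$. The environment is thus separable by a hypersphere, and condition (ii) holds.

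*Fourth,* perturb the patterns slightly so that all $T$ are distinct. The basin, the strict separation and the interior midpoint conditions survive this and every further sufficiently small perturbation. Lemma 3 gives a bad valley with $r+k=n$ units. □
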